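# Optimal approximation exponents for distributionally robust multi-item newsvendor problems under the randomized exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the risk-averse multi-item newsvendor problem in which demand follows an unknown mixture distribution. The modes have known probabilities, means and covariance matrices, and they have ellipsoidal supports in the nonnegative orthant. Hanasusanto, Kuhn, Wallace and Zymler proved that this problem is NP-hard. We determine how well it can be approximated when the risk parameters are fixed and cost is measured as the excess over the optimal cost under deterministic demand. With $n$ products, polynomial time suffices to estimate the optimal cost within a factor $O(n)$ and to find an order portfolio within a factor $O(\sqrt n)$ of optimal. Under the randomized exponential time hypothesis, neither exponent can be lowered, even for two modes. Under the same hypothesis, the cost of a given portfolio cannot be estimated within $n^{1-\delta}$ for any $\delta>0$, even for one mode. For a single mode whose support is centered at its mean, we improve the factors for the optimal cost and the portfolio to $O(\sqrt n)$ and $O(n^{1/3})$.

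**Mathematics Subject Classification** 90C15 · 90C22 · 68Q17

## 1 Introduction

A newsvendor who knows only the mean and variance of the demand for one product can hedge against the missing information with Scarf's ordering rule [20]. With several products, covariance and support information couples the worst cases of the individual items. Hanasusanto et al. [12] proposed a model of this kind for demands that cluster around several modes, as happens when fashion trends are uncertain. Their main complexity result [12, Theorem 4.1] states that, with ellipsoidal supports, it is NP-hard to evaluate the worst-case conditional value-at-risk (CVaR) of an order portfolio and to solve the newsvendor problem, even for one mode. Related moment problems had been shown to be NP-hard by Bertsimas et al. [3].

Several tractable approximations are available for this and neighboring models. Quadratic decision rules perform well in the experiments of [12]. Ardestani-Jaafari and Delage [1] develop conservative approximations for robust sums of piecewise linear functions. Natarajan and Teo [17] derive a semidefinite relaxation from the Boolean quadric polytope. Under mean–covariance ambiguity, Liu et al. [15] give an exact lifted reformulation and a correlation-splitting approximation with performance guarantees.

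The NP-hardness result concerns exact solutions, and we are not aware of a published inapproximability result for the model of [12]. Its proof starts from maximizing the 1-norm over an ellipsoid. That problem has approximation threshold $\sqrt{\pi/2}$, by Nesterov [18] and Briët et al. [5], so it offers only a constant gap to inherit. We show that the newsvendor problem is much harder. Our lower bounds assume the randomized exponential time hypothesis (rETH), which is stronger than $\mathrm P\ne\mathrm{NP}$.

The contributions are as follows. They hold for fixed risk parameters and nonnegative demands, and all ratios refer to the excess over the optimal cost under deterministic demand.

- Under rETH, no polynomial-time algorithm approximates the worst-case risk of a given portfolio within $n^{1-\delta}$, even for one mode. The same holds for the optimal value with two modes. A factor $O(n)$ is achievable in both cases.
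- We give a polynomial-time ordering rule with ratio $O(\sqrt n)$ for any number of modes. Under rETH, the ratio $n^{1/2-\delta}$ is unattainable for two modes. Under this hypothesis, good orders are therefore easier to find than their cost is to estimate.
- For one mode with support centered at its mean, we obtain the factors $O(\sqrt n)$ for the optimal value and $O(n^{1/3})$ for the portfolio. Our hard instances also have centered supports. Under rETH, the second mode thus makes both tasks strictly harder.

The reduction starts from the parameterized PCP theorem of Guruswami et al. [11]. We convert a gap in the clique number into a gap in the size of unions of sets, using a shadow inequality in the spirit of Frankl et al. [9]. Its proof uses the entropy view of Turán's theorem developed by Chao and Yu [7]. Related gaps for intersections and dense subgraphs appear in Lin [14] and, under Gap-ETH, in Chalermsook et al. [6]. We then turn the gap into a polynomial one by sampling sparse signed vectors. Amplification by sampling goes back to Berman and Schnitger [2], and Bhattiprolu [4] uses thresholded sparse random linear forms to prove hardness of subspace distortion.

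Section 2 states the model. Section 3 develops the approximation algorithms, and Sect. 4 proves the matching lower bounds. The Appendix treats the semidefinite programs that the algorithms solve.

*Notation* Vectors and matrices are set in bold face, and random objects carry a tilde. We write $\boldsymbol e$ for the all-ones vector, $\boldsymbol e_i$ for the $i$th unit vector and $\langle\cdot,\cdot\rangle$ for the trace inner product. The positive part $x^+=\max(x,0)$ acts componentwise on vectors.

## 2 Risk-averse multi-product newsvendor problem

### 2.1 Distributionally robust model

Product $i$ has wholesale price $c_i$, retail price $v_i$, salvage price $g_i$ and stock-out cost $b_i\ge0$, where $g_i<c_i<v_i$. Its overage and underage costs are $o_i=c_i-g_i$ and $u_i=v_i+b_i-c_i$. The loss of an order $\boldsymbol x\in\mathbb R^n_+$ under demand $\boldsymbol\xi$ is
$$L(\boldsymbol x,\boldsymbol\xi)=C(\boldsymbol x,\boldsymbol\xi)-(\boldsymbol v-\boldsymbol c)^\top\boldsymbol\xi,$$
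where
$$C(\boldsymbol x,\boldsymbol\xi)=\sum_{i=1}^nC_i(x_i,\xi_i),\qquad C_i(x,\xi)=o_i(x-\xi)^++u_i(\xi-x)^+.$$

Mode $j=1,\dots,m$ has probability $p_j>0$ and support set
$$\Xi_j=\{\boldsymbol\xi:(\boldsymbol\xi-\boldsymbol\nu_j)^\top\boldsymbol\Lambda_j^{-1}(\boldsymbol\xi-\boldsymbol\nu_j)\le1\},\qquad\boldsymbol\Lambda_j\succ\mathbf0.$$
Let $\mathcal P_j$ be the set of distributions on $\Xi_j$ with mean $\boldsymbol\mu_j$ and covariance matrix $\boldsymbol\Sigma_j\succ\mathbf0$. We assume throughout that $\Xi_j\subseteq\mathbb R^n_+$, that $\mathcal P_j\ne\emptyset$ and that all data are rational. A mode is *centered* if $\boldsymbol\nu_j=\boldsymbol\mu_j$. The ambiguity set is $\mathcal P=\sum_jp_j\mathcal P_j$. All of its members have mean $\bar{\boldsymbol\mu}=\sum_jp_j\boldsymbol\mu_j$.

For $\lambda\in[0,1]$ and $\epsilon\in(0,1)$, define
$$\rho(\tilde Z)=\lambda\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-CVaR}_\epsilon(\tilde Z)+(1-\lambda)\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\tilde Z.$$
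We use the formula of [19] and its standard dual, valid for $\gamma\in(0,1]$:
$$\text{CVaR}_\gamma(\tilde Z)=\inf_\beta\Big\{\beta+\tfrac1\gamma\mathbb E(\tilde Z-\beta)^+\Big\}=\max\Big\{\tfrac1\gamma\mathbb E[\tilde\phi\tilde Z]:0\le\tilde\phi\le1,\ \mathbb E\tilde\phi=\gamma\Big\}.\tag{1}$$
Problem (4) of [12] minimizes $\rho(L(\boldsymbol x,\tilde{\boldsymbol\xi}))$ over $\boldsymbol x\in\mathbb R^n_+$. Evaluating this objective for $\lambda=1$ is the worst-case CVaR problem (8) of [12].

### 2.2 Approximation ratios

The objective can have either sign, so ratios require a baseline. If demand were certain to equal $\bar{\boldsymbol\mu}$, the optimal loss would be $-(\boldsymbol v-\boldsymbol c)^\top\bar{\boldsymbol\mu}$. We therefore work with
$$J(\boldsymbol x)=\rho(L(\boldsymbol x,\tilde{\boldsymbol\xi}))+(\boldsymbol v-\boldsymbol c)^\top\bar{\boldsymbol\mu},\qquad J^*=\min_{\boldsymbol x\ge\mathbf0}J(\boldsymbol x).$$
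The shift does not change the minimizers. To *approximate* a number $Z>0$ within $\alpha$ means to return a number in $[Z,\alpha Z]$. An order $\boldsymbol x\ge\mathbf0$ is *$\alpha$-optimal* if $J(\boldsymbol x)\le\alpha J^*$.

Let $\kappa=1-\lambda+\lambda/\epsilon$, and put
$$f(\boldsymbol x)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}C(\boldsymbol x,\tilde{\boldsymbol\xi}),\qquad f^*=\min_{\boldsymbol x\ge\mathbf0}f(\boldsymbol x),\qquad\tilde D=(\boldsymbol v-\boldsymbol c)^\top(\bar{\boldsymbol\mu}-\tilde{\boldsymbol\xi}).$$

**Lemma 2.1** *For every $\boldsymbol x$ we have $\max\{f(\boldsymbol x),\rho(\tilde D)\}\le J(\boldsymbol x)\le\kappa f(\boldsymbol x)+\rho(\tilde D)$.*

*Proof* Translation invariance gives $J(\boldsymbol x)=\rho(C(\boldsymbol x,\tilde{\boldsymbol\xi})+\tilde D)$. Here $C\ge0$, and $\tilde D$ has mean zero under every $\mathbb P\in\mathcal P$. The lower bounds follow because $\rho$ is monotone and dominates the worst-case expectation. The upper bound follows from subadditivity and from (1) with $\beta=0$. □

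With $w_i=\min(o_i,u_i)$, Jensen's inequality gives
$$\mathbb E_{\mathbb P}C_i(x_i,\tilde\xi_i)\ge w_i|x_i-\bar\mu_i|\qquad\forall\,\mathbb P\in\mathcal P.\tag{2}$$

### 2.3 Worst-case risk of an affine function

We need the following realization result, which refines a construction of [21].

**Proposition 2.1** ([12, Proposition 6.1]) *If $\mathbf Z\succeq\mathbf0$ and $(\boldsymbol z-\boldsymbol\nu_j)^\top\boldsymbol\Lambda_j^{-1}(\boldsymbol z-\boldsymbol\nu_j)+\langle\boldsymbol\Lambda_j^{-1},\mathbf Z\rangle\le1$, then some distribution on $\Xi_j$ has mean $\boldsymbol z$ and covariance matrix $\mathbf Z$.*

The next lemma is essentially the two-piece case of the semidefinite reformulation in [12]. The Appendix proves it, including the bit complexity.

**Lemma 2.2** *Let $\psi$ be a rational affine function and $\gamma\in(0,1]$ a rational number. The suprema of $\mathbb E_{\mathbb P}\psi(\tilde{\boldsymbol\xi})^+$ and $\mathbb P\text{-CVaR}_\gamma(\psi(\tilde{\boldsymbol\xi}))$ over $\mathcal P$ are attained. They can be computed to accuracy $\tau$ in time polynomial in the input length and $\log(1/\tau)$.*

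## 3 Approximation algorithms

### 3.1 An ordering rule with inflated tail levels

Let $q_i=w_i/\max(o_i,u_i)$. The classical newsvendor accepts a probability of order $q_i$ for the more expensive type of mismatch. We multiply this level by a rational parameter $\Gamma\in[1/2,n]$. Set $\gamma_i=\min(1,\Gamma q_i)$ and
$$x_i(\Gamma)=\begin{cases}\ \ \sup_{\mathbb P\in\mathcal P}\mathbb P\text{-CVaR}_{\gamma_i}(\tilde\xi_i)&\text{if }o_i\le u_i,\\-\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-CVaR}_{\gamma_i}(-\tilde\xi_i)&\text{if }o_i>u_i.\end{cases}\tag{3}$$
This order is nonnegative because demand is. Its performance is governed by the safety stock cost
$$S(\Gamma)=\sum_{i=1}^nw_i|x_i(\Gamma)-\bar\mu_i|.$$

**Proposition 3.1** *The following inequalities hold.*

*(a) $f(\boldsymbol x(\Gamma))\le(1+\Gamma)f^*+S(\Gamma)$ whenever $\Gamma\ge1$.*

*(b) $f^*\le3S(1/2)$.*

*(c) $S(\Gamma)\le(1+n/\Gamma)f^*$.*

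*Proof* Fix a minimizer $\boldsymbol x$ of $f$, a distribution $\mathbb P\in\mathcal P$ and a product $i$. We derive estimates for this product and omit its index. They do not use nonnegativity, so after reflecting the demand axis we may assume $o\le u$.

Write $z=x_i(\Gamma)$ and $\bar C(y)=\mathbb E_{\mathbb P}C_i(y,\tilde\xi_i)$. By (1), we have $z\ge\bar\mu$ and $\mathbb P(\tilde\xi>z)\le\gamma$.

(a) If $x\ge z$, then (2) gives
$$\bar C(z)\le\bar C(x)+u(x-z)\mathbb P(\tilde\xi>z)\le\bar C(x)+\Gamma o(x-\bar\mu)\le(1+\Gamma)\bar C(x).$$
If $x<z$, then (2) gives
$$\bar C(z)\le\bar C(x)+o(z-x)\le2\bar C(x)+o(z-\bar\mu).$$
Sum over the products and take the supremum over $\mathbb P$.

(b) For $\Gamma=1/2$ we have $\gamma=o/(2u)\le1/2$. Choose $\theta\in[0,\gamma]$ such that $\tilde\phi=\theta+(1-\theta)\mathbb 1_{\{\tilde\xi>z\}}$ has mean $\gamma$. By (1),
$$\gamma(z-\bar\mu)\ge\mathbb E_{\mathbb P}[\tilde\phi(\tilde\xi-\bar\mu)]=(1-\theta)\mathbb E_{\mathbb P}[(\tilde\xi-\bar\mu)\mathbb 1_{\{\tilde\xi>z\}}]\ge\tfrac12\mathbb E_{\mathbb P}(\tilde\xi-z)^+.$$
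Hence $\bar C(z)=o(z-\bar\mu)+(o+u)\mathbb E_{\mathbb P}(\tilde\xi-z)^+\le3o(z-\bar\mu)$. Summing gives $f(\boldsymbol x(1/2))\le3S(1/2)$.

(c) If $\gamma=1$, then $z=\bar\mu$ and the product contributes nothing. Otherwise $\gamma=\Gamma o/u$, and (1) with $\beta=x$ yields
$$o(z-\bar\mu)\le o(x-\bar\mu)+\frac u\Gamma\sup_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}(\tilde\xi-x)^+\le\bar C(x)+\frac{f^*}\Gamma.$$
Summing over the products completes the proof. □

### 3.2 A sharper bound for one centered mode

Part (c) loses a factor $n$ because different products may have different worst cases. For one centered mode, these worst cases can be superposed with random signs.

**Proposition 3.2** *If $m=1$ and the mode is centered, then $S(\Gamma)\le27\sqrt{n/\Gamma}\,f^*$.*

*Proof* Translate demands and orders so that $\boldsymbol\mu_1=\mathbf0$. We bound $f(\boldsymbol x)$ from below for every $\boldsymbol x\in\mathbb R^n$. Let $\|\cdot\|$ be the Euclidean norm whose unit ball is $\Xi_1$, and let $I=\{i:\gamma_i<1\}$. Only products in $I$ contribute to $S(\Gamma)$.

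For $i\in I$, take $\mathbb P$ and $\tilde\phi$ that attain the optimum in (3) and (1). Put $\boldsymbol z^i=\pm\mathbb E_{\mathbb P}[\tilde\phi\tilde{\boldsymbol\xi}]/\gamma_i$, with the sign chosen so that $z^i_i=|x_i(\Gamma)|$. Convexity gives $\|\boldsymbol z^i\|\le1$. The Cauchy–Schwarz inequality and $\mathbb E\tilde\phi^2\le\gamma_i$ give $\gamma_i\boldsymbol z^i(\boldsymbol z^i)^\top\preceq\boldsymbol\Sigma_1$.

Let $\tilde\chi_i$, $i\in I$, be independent variables that take each of the values $\pm1$ with probability $q_i/2$ and vanish otherwise. Define
$$\tilde{\boldsymbol\zeta}=\sqrt{\Gamma/n}\sum_{i\in I}\tilde\chi_i\boldsymbol z^i,\qquad\tilde{\boldsymbol\eta}=\tfrac13\tilde{\boldsymbol\zeta}\,\mathbb 1_{\{\|\tilde{\boldsymbol\zeta}\|\le3\}},\qquad\theta_i=\tfrac13\sqrt{\Gamma/n}\,|x_i(\Gamma)|.$$
Since $\Gamma q_i=\gamma_i$ on $I$ and $\Gamma\le n$, we have
$$\mathbb E\tilde{\boldsymbol\zeta}\tilde{\boldsymbol\zeta}^\top\preceq\boldsymbol\Sigma_1,\qquad\mathbb E\|\tilde{\boldsymbol\zeta}\|^2\le1,\qquad\mathbb E[\|\tilde{\boldsymbol\zeta}\|^2\mid\tilde\chi_i=1]\le2.$$
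Given $\tilde\chi_i=1$, the event $\tilde\zeta_i\ge3\theta_i$ has probability at least $1/2$ by symmetry, and the event $\|\tilde{\boldsymbol\zeta}\|>3$ has probability at most $2/9$. Thus $\tilde\eta_i\ge\theta_i$ with probability at least $5q_i/36\ge q_i/8$. The same holds for $\tilde\eta_i\le-\theta_i$. Together with Jensen's inequality, this gives
$$\mathbb EC_i(x_i,\tilde\eta_i)\ge w_i\max\{|x_i|,(\theta_i-|x_i|)/8\}\ge w_i\theta_i/9.\tag{4}$$

The vector $\tilde{\boldsymbol\eta}$ takes finitely many values in $\Xi_1$. It has mean zero and covariance matrix $\boldsymbol\Sigma'\preceq\boldsymbol\Sigma_1$. Let $\sigma=1-\mathbb E\|\tilde{\boldsymbol\eta}\|^2>0$. Since $\mathcal P_1\ne\emptyset$, we have $\langle\boldsymbol\Lambda_1^{-1},\boldsymbol\Sigma_1-\boldsymbol\Sigma'\rangle\le\sigma$. By Proposition 2.1, we can draw $\tilde{\boldsymbol\xi}\in\Xi_1$ with conditional mean $\tilde{\boldsymbol\eta}$ and conditional covariance matrix $(1-\|\tilde{\boldsymbol\eta}\|^2)(\boldsymbol\Sigma_1-\boldsymbol\Sigma')/\sigma$. Its law lies in $\mathcal P_1$. By the conditional Jensen inequality and (4),
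$$f(\boldsymbol x)\ge\mathbb EC(\boldsymbol x,\tilde{\boldsymbol\eta})\ge\tfrac1{27}\sqrt{\Gamma/n}\,S(\Gamma).\qquad\square$$

These estimates give the algorithmic half of our results.

**Theorem 3.1** *Fix $\lambda\in[0,1]$ and $\epsilon\in(0,1)$. For any number of modes, deterministic polynomial time suffices to*

*(i) approximate $J(\boldsymbol x)$ within $O(n)$ for a given $\boldsymbol x$,*

*(ii) approximate $J^*$ within $O(n)$, and*

*(iii) find an $O(\sqrt n)$-optimal order.*

*For one centered mode, the factors in (ii) and (iii) improve to $O(\sqrt n)$ and $O(n^{1/3})$.*

*Proof* We use Lemma 2.1 throughout. For (i), return
$$\kappa\sum_{i=1}^n\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}C_i(x_i,\tilde\xi_i)+\rho(\tilde D).$$
The sum lies between $f(\boldsymbol x)$ and $nf(\boldsymbol x)$, so the factor is at most $\kappa n+1$.

For (ii), return $3\kappa S(1/2)+\rho(\tilde D)$. By Proposition 3.1(b) and (c), this number lies between $J^*$ and $(3\kappa(2n+1)+1)J^*$.

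For (iii), return $\boldsymbol x(\Gamma)$ with $\Gamma=\lceil\sqrt n\rceil$. Proposition 3.1(a) and (c) give
$$J(\boldsymbol x(\Gamma))\le\kappa(2+\Gamma+n/\Gamma)f^*+\rho(\tilde D)\le\big(\kappa(2\sqrt n+3)+1\big)J^*.$$
For one centered mode, replace part (c) by Proposition 3.2 and take $\Gamma=\lceil n^{1/3}\rceil$ in (iii).

All these quantities are computable by Lemma 2.2. It remains to control rounding. If $R$ bounds $|\xi_1-\bar\mu_1|$ on the supports, then for all $\boldsymbol x$ and $\mathbb P\in\mathcal P$,
$$f(\boldsymbol x)\ge w_1\mathbb E_{\mathbb P}|\tilde\xi_1-x_1|\ge\tfrac12w_1\mathbb E_{\mathbb P}|\tilde\xi_1-\bar\mu_1|\ge\frac{w_1\mathrm{Var}_{\mathbb P}(\tilde\xi_1)}{2R}.$$
Hence $\log(1/J^*)$ is bounded above by a polynomial in the input length. Moreover, $J$ is Lipschitz in the 1-norm with constant $\max_i\max(o_i,u_i)$. Rounding upward with polynomially many bits therefore changes each factor by at most one. □

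## 4 Complexity analysis

We now show that the exponents in Theorem 3.1(i)–(iii) are optimal under the following hypothesis. By the sparsification lemma [13], it is equivalent to the usual formulation in terms of the number of variables.

**rETH.** There is $c_0>0$ such that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{c_0N})$.

For each fixed $t$, Guruswami et al. [11, Theorems 1.8 and 4.2] give a PCP verifier for such formulas with perfect completeness and soundness $1/2$. It uses $t^{1+o(1)}$ random strings and reads a constant number of symbols from an alphabet of size $2^{N/t^{1-o(1)}}$. Its running time is polynomial in $N$ and the alphabet size. Applying the standard graph construction of [8], with $k$ the number of random strings, yields the following statement.

**Proposition 4.1** ([8, 11]) *For infinitely many $k$, there is an algorithm that maps each 3-CNF formula with sufficiently many clauses $N$ to a graph in time at most $2^{N/k^{2/3}}$. A satisfiable formula yields a graph with a $k$-clique. An unsatisfiable formula yields a graph with no clique larger than $k/2$.*

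We call these two kinds of graphs *positive* and *negative*. Fix an even integer $s\ge4$, and define
$$\ell=\lceil2\sqrt{k\ln s}\,\rceil,\qquad r=\binom k{2\ell},\qquad K=\binom k\ell,$$
where $k$ is large enough that $\ell\le k/6$. All these numbers are independent of $N$.

### 4.1 Unions of cliques

A $k$-clique contains $r$ cliques of size $2\ell$, and these together contain only $K$ cliques of size $\ell$. In a negative graph the corresponding count is much larger.

**Lemma 4.1** *In a negative graph, any $r$ distinct $2\ell$-cliques together contain at least $sK$ distinct $\ell$-cliques.*

*Proof* Let $U$ be the number of $\ell$-cliques contained in the given cliques. Pick one of the $r$ cliques uniformly at random, and list its vertices in uniformly random order as $\tilde X_1,\dots,\tilde X_{2\ell}$. Let $H_j$ be the entropy of the first $j$ vertices, with natural logarithms and $H_0=0$. Put $h_j=H_j-H_{j-1}$.

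By exchangeability, $h_j-h_{j+1}$ is the conditional mutual information of $\tilde X_j$ and $\tilde X_{j+1}$ given the earlier vertices. Condition on any realization of the earlier vertices. Then $\tilde X_j$ and $\tilde X_{j+1}$ have a common marginal law $\pi$ and are always adjacent. By the Motzkin–Straus theorem [16], two independent draws from $\pi$ are adjacent with probability at most $1-1/\omega$, where $\omega\le k/2$ is the clique number. The relative entropy of the joint law with respect to $\pi\otimes\pi$ is therefore at least $-\ln(1-2/k)\ge2/k$. Hence $h_j-h_{j+1}\ge2/k$, and
$$2H_\ell-H_{2\ell}=\sum_{j=1}^\ell(h_j-h_{j+\ell})\ge\frac{2\ell^2}k.$$
On the other hand, $H_\ell\le\ln(U\ell!)$. Since $k-2\ell\ge2k/3$, we also have
$$H_{2\ell}=\ln\frac{k!}{(k-2\ell)!}=2\ln(K\ell!)-\sum_{j=0}^{\ell-1}\ln\Big(1+\frac\ell{k-\ell-j}\Big)\ge2\ln(K\ell!)-\frac{3\ell^2}{2k}.$$
Combining the three inequalities gives $\ln(U/K)\ge\ell^2/(4k)\ge\ln s$. □

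### 4.2 Simultaneous threshold exceedances

The graph has at most $M=\lceil2^{N/k^{2/3}}\rceil$ vertices. Let $Q$ be the least power of two with $Q^K\ge M^{2\ell}$, and set
$$d=Q^K,\qquad n=d^s.\tag{5}$$
From now on $N$, and hence $d$, is large relative to all fixed parameters.

Give the $2\ell$-cliques distinct indices in $\{1,\dots,d\}$. Retain each $\ell$-clique independently with probability $1/Q$. Let $\tilde{\mathcal A}$ be the set of indices of those $2\ell$-cliques whose $\ell$-subsets are all retained. Define $\tilde{\boldsymbol a}\in\{-1,0,1\}^d$ to have independent uniform signs on $\tilde{\mathcal A}$ and zeros elsewhere.

In a positive graph, let $\boldsymbol y^*$ be the indicator vector of the $2\ell$-subsets of a fixed $k$-clique. Then
$$\|\boldsymbol y^*\|_2^2=r,\qquad\Pr(\tilde{\boldsymbol a}^\top\boldsymbol y^*=r)=2^{-r}Q^{-K}=2^{-r}/d.\tag{6}$$
In a negative graph, the corresponding probability is $O(1/n)$ for every real vector of at most this length.

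**Lemma 4.2** *If the graph is negative and $\|\boldsymbol y\|_2^2\le r$, then $\Pr(\tilde{\boldsymbol a}^\top\boldsymbol y>r-\frac14)\le(4r)^{2r}/n$.*

*Proof* Delete from $\tilde{\mathcal A}$ the $r-1$ indices $t$ with largest $|y_t|$, breaking ties by index. If there are fewer than $r-1$ indices, delete them all. Call the remaining set $\tilde{\mathcal B}$. By the Cauchy–Schwarz inequality, the deleted indices contribute at most $\sqrt{r(r-1)}\le r-\frac12$ to $\tilde{\boldsymbol a}^\top\boldsymbol y$. It thus suffices to bound the probability that $\tilde T=\sum_{t\in\tilde{\mathcal B}}\tilde a_ty_t$ exceeds $1/4$.

Let $\tilde V=\sum_{t\in\tilde{\mathcal B}}y_t^2$. Whichever $r-1$ or fewer indices are removed from $\tilde{\mathcal A}$, the remaining $y_t^2$ sum to at least $\tilde V$. Summing over one index at a time therefore gives
$$\tilde V^r\le\sum_{\substack{t_1,\dots,t_r\in\tilde{\mathcal A}\\\text{distinct}}}y_{t_1}^2\cdots y_{t_r}^2.$$
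By Lemma 4.1, any $r$ distinct indices all lie in $\tilde{\mathcal A}$ with probability at most $Q^{-sK}=1/n$. Hence $\mathbb E\tilde V^r\le r^r/n$.

Khintchine's inequality gives
$$\mathbb E[\tilde T^{2r}\mid\tilde{\mathcal A}]\le(2r-1)!!\,\tilde V^r\le r^r\tilde V^r.$$
So $\mathbb E\tilde T^{2r}\le r^{2r}/n$, and Markov's inequality proves the claim. □

**Lemma 4.3** *Sample a matrix $\mathbf A\in\{-1,0,1\}^{n\times d}$ whose rows are independent copies of $\tilde{\boldsymbol a}$. With probability $1-o(1)$ as $d\to\infty$, the following holds.*

*(a) If the graph is positive, at least $16n/d^2$ components of $\mathbf A\boldsymbol y^*$ equal $r$.*

*(b) If the graph is negative, then for every $\boldsymbol y$ with $\|\boldsymbol y\|_2^2\le r$, fewer than $d^2$ components of $\mathbf A\boldsymbol y$ exceed $r-\frac18$.*

*Proof* By (6), the count in (a) is binomial with mean $2^{-r}n/d$. This mean tends to infinity and eventually exceeds $32n/d^2$. Chebyshev's inequality gives (a).

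For (b), round the components of $\boldsymbol y$ toward zero to multiples of $1/(8d)$. This does not increase the norm, and it changes each component of $\mathbf A\boldsymbol y$ by at most $1/8$. There are at most $(16d\sqrt r+1)^d=e^{O(d\ln d)}$ rounded vectors. For each of them, Lemma 4.2 bounds the probability that at least $d^2$ components exceed $r-\frac14$ by
$$\binom n{d^2}\Big(\frac{(4r)^{2r}}n\Big)^{d^2}\le\frac{(4r)^{2rd^2}}{(d^2)!}\le e^{-d^2}$$
for large $d$. A union bound completes the proof. □

### 4.3 Hard newsvendor instances

We create one product for each row of $\mathbf A$. All products have the prices
$$g_i=1,\qquad c_i=1+n^{-1},\qquad v_i=c_i+n^{-4},\qquad b_i=1-n^{-4},$$
so that $o_i=1/n$ and $u_i=1$. Let $\boldsymbol x^0=(d+r-\frac1{16})\boldsymbol e$, and define two centered modes by
$$\begin{aligned}\boldsymbol\mu_1&=d\boldsymbol e,&\boldsymbol\Lambda_1&=r\mathbf A\mathbf A^\top+\tfrac1{256}\mathbf I,&\boldsymbol\Sigma_1&=\tfrac r{2d}\mathbf A\mathbf A^\top+\tfrac1{512n}\mathbf I,\\\boldsymbol\mu_2&=\boldsymbol x^0,&\boldsymbol\Lambda_2&=n^{-4}\mathbf I,&\boldsymbol\Sigma_2&=n^{-6}\mathbf I.\end{aligned}$$
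The first mode encodes the graph. The second penalizes orders that exceed $\boldsymbol x^0$. The first support set can be written as
$$\Xi_1=\big\{d\boldsymbol e+\sqrt r\,\mathbf A\boldsymbol y+\boldsymbol z/16:\ \|\boldsymbol y\|_2^2+\|\boldsymbol z\|_2^2\le1\big\}.\tag{7}$$
Every row of $\mathbf A$ has norm at most $\sqrt d$, so both support sets lie in $[0,2d]^n$ for large $d$.

The set $\mathcal P_2$ is nonempty by Proposition 2.1. For any orthonormal basis $\boldsymbol y^1,\dots,\boldsymbol y^d$ of $\mathbb R^d$, the set $\mathcal P_1$ contains the distribution with
$$\text{mass }\tfrac1{4d}\text{ at each }d\boldsymbol e\pm\sqrt r\,\mathbf A\boldsymbol y^t,\qquad\text{mass }\tfrac1{4n}\text{ at each }d\boldsymbol e\pm\boldsymbol e_i/16.\tag{8}$$

Write $f_j(\boldsymbol x)=\sup_{\mathbb P\in\mathcal P_j}\mathbb E_{\mathbb P}C(\boldsymbol x,\tilde{\boldsymbol\xi})$ and $\Delta(\boldsymbol x)=\boldsymbol e^\top(\boldsymbol x-\boldsymbol x^0)^+$.

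**Lemma 4.4** *Suppose that the conclusion of Lemma 4.3 holds.*

*(a) If the graph is positive, then $f_1(\boldsymbol x)\ge n/(8d^3)$ whenever $\Delta(\boldsymbol x)\le n/(2d^2)$.*

*(b) If the graph is negative, then $f_1(\boldsymbol x^0)\le2d^3$.*

*(c) In both cases, $f_2(\boldsymbol x)\ge\Delta(\boldsymbol x)/n$ for all $\boldsymbol x$, $f_2(\boldsymbol x^0)\le1/n$, and $f_j(2d\boldsymbol e)\le2d$ for $j=1,2$.*

*Proof* (a) Take $\boldsymbol y^1=\boldsymbol y^*/\sqrt r$ in (8). The scenario $\boldsymbol\xi^*=d\boldsymbol e+\mathbf A\boldsymbol y^*$ then has probability at least $1/(4d)$. It exceeds $\boldsymbol x^0$ by $1/16$ in at least $16n/d^2$ components. Hence
$$C(\boldsymbol x,\boldsymbol\xi^*)\ge\boldsymbol e^\top(\boldsymbol\xi^*-\boldsymbol x^0)^+-\Delta(\boldsymbol x)\ge\frac n{2d^2}.$$

(b) Represent $\boldsymbol\xi\in\Xi_1$ as in (7). If $\xi_i>x^0_i$, then $(\sqrt r\,\mathbf A\boldsymbol y)_i>r-\frac18$. This happens for fewer than $d^2$ products, and each shortage is at most $d$. The total overage cost is at most $2d$. So $C(\boldsymbol x^0,\boldsymbol\xi)\le d^3+2d\le2d^3$.

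(c) The first bound is Jensen's inequality. The second holds because $\Xi_2$ is a ball of radius $n^{-2}$ around $\boldsymbol x^0$. The third holds because the order $2d\boldsymbol e$ incurs only overage costs. □

We can now prove the main result.

**Theorem 4.1** *Assume rETH, and fix $\lambda\in[0,1]$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. No randomized polynomial-time algorithm accomplishes any of the following tasks with probability at least $2/3$:*

*(i) approximating $J(\boldsymbol x)$ within $n^{1-\delta}$ for a given $\boldsymbol x$, even if $m=1$;*

*(ii) approximating $J^*$ within $n^{1-\delta}$, even if $m=2$;*

*(iii) finding an $n^{1/2-\delta}$-optimal order, even if $m=2$.*

*This remains true if all products have the same prices, all modes are centered, and all numerators and denominators in the data are bounded by a polynomial in $n$.*

*Proof* Choose an even $s\ge7/\delta$, so that $n^\delta\ge d^7$ and $\sqrt n$ is an integer. Given a formula, construct its graph and sample $\mathbf A$. We assume that the conclusion of Lemma 4.3 holds, which adds $o(1)$ to the error probability.

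For (i), use the first mode alone and the order $\boldsymbol x^0$. For (ii) and (iii), use both modes, with $p_1=1/n$ and $p_1=1/\sqrt n$, respectively. In these two cases $f=p_1f_1+p_2f_2$ and $p_2\ge1/2$.

We first replace $J$ by $f$. In case (i), inequality (2) gives $f(\boldsymbol x^0)\ge1$. In the other cases, Jensen's inequality within each mode gives
$$f(\boldsymbol x)\ge\frac{p_1}n\big(\|\boldsymbol x-\boldsymbol\mu_1\|_1+\|\boldsymbol x-\boldsymbol\mu_2\|_1\big)\ge p_1\big(r-\tfrac1{16}\big)\ge\frac1n\qquad\forall\,\boldsymbol x.$$
Also, $|\tilde D|\le2dn^{-3}\le n^{-2}$. Lemma 2.1 thus yields $f\le J\le2\kappa f$ at all relevant orders. An algorithm with factor $\alpha$ for $J$ therefore has factor $2\kappa\alpha$ for $f$.

(i) By Lemma 4.4, $f(\boldsymbol x^0)\ge n/(8d^3)$ for a positive graph, and $f(\boldsymbol x^0)\le2d^3$ for a negative one. The ratio $n/(16d^6)$ exceeds $2\kappa n^{1-\delta}$ for large $d$. The algorithm therefore distinguishes the two cases.

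(ii) For a negative graph, $f^*\le f(\boldsymbol x^0)\le3d^3/n$. For a positive graph, consider any $\boldsymbol x$. If $\Delta(\boldsymbol x)\le n/(2d^2)$, then $f(\boldsymbol x)\ge p_1f_1(\boldsymbol x)\ge1/(8d^3)$. Otherwise $f(\boldsymbol x)\ge p_2f_2(\boldsymbol x)\ge1/(4d^2)$. Hence $f^*\ge1/(8d^3)$. The ratio $n/(24d^6)$ again exceeds $2\kappa n^{1-\delta}$.

(iii) For large $d$, the returned order $\hat{\boldsymbol x}$ satisfies $f(\hat{\boldsymbol x})\le\sqrt n\,d^{-6}f^*$. For a negative graph, $f^*\le f(\boldsymbol x^0)\le3d^3/\sqrt n$. Lemma 4.4(c) then gives
$$\Delta(\hat{\boldsymbol x})\le2nf(\hat{\boldsymbol x})\le\frac{6n}{d^3}<\frac n{2d^2}.$$
For a positive graph, $f^*\le f(2d\boldsymbol e)\le2d$, and therefore
$$f_1(\hat{\boldsymbol x})\le\sqrt n\,f(\hat{\boldsymbol x})\le\frac{2n}{d^5}<\frac n{8d^3}.$$
By Lemma 4.4(a), this forces $\Delta(\hat{\boldsymbol x})>n/(2d^2)$. So the explicitly computable number $\Delta(\hat{\boldsymbol x})$ distinguishes the two cases.

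Each of the three algorithms thus decides satisfiability with bounded error. Up to a factor depending only on the fixed parameters, the total running time is a power of $n$ whose exponent does not depend on $k$. By (5),
$$n\le(2^KM^{2\ell})^s,\qquad M=\lceil2^{N/k^{2/3}}\rceil,\qquad\ell=O(\sqrt{k\ln s}).$$
The running time is therefore $O(2^{c_1Nk^{-1/6}})$ with $c_1$ independent of $k$. Choosing $k$ with $c_1k^{-1/6}<c_0$ contradicts rETH. □

*Remark 4.1* The gaps are not created by the choice of baseline. In the hard instances, $(\boldsymbol v-\boldsymbol c)^\top\bar{\boldsymbol\mu}\le n^{-2}$, while $J\ge1/n$ at all relevant orders. The unshifted objective of [12] thus lies between $J/2$ and $J$ there, and Theorem 4.1 applies to it as well.

*Remark 4.2* Under rETH, Theorem 3.1 shows that two modes are necessary for the exponents in Theorem 4.1(ii) and (iii) when the supports are centered. The optimal exponents for these two tasks with a single mode remain open. The proofs of (ii) and (iii) also use a mode whose probability tends to zero with $n$, so they do not cover mixtures with fixed weights.

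## 5 Appendix: Semidefinite programs for affine functions

*Proof of Lemma 2.2* The moment matrix of a measure is the integral of $[\boldsymbol\xi^\top\,1]^\top[\boldsymbol\xi^\top\,1]$. Let $\boldsymbol\Omega_j\succ\mathbf0$ be the common moment matrix of the members of $\mathcal P_j$. Define the symmetric matrix $\mathbf W_j$ by
$$[\boldsymbol\xi^\top\,1]\mathbf W_j[\boldsymbol\xi^\top\,1]^\top=(\boldsymbol\xi-\boldsymbol\nu_j)^\top\boldsymbol\Lambda_j^{-1}(\boldsymbol\xi-\boldsymbol\nu_j)-1.$$

A matrix $\mathbf Y$ is the moment matrix of a nonnegative measure on $\Xi_j$ if and only if $\mathbf Y\succeq\mathbf0$ and $\langle\mathbf W_j,\mathbf Y\rangle\le0$. Necessity is immediate. For sufficiency, normalize and apply Proposition 2.1 if the last diagonal entry is positive. If that entry is zero, the two conditions force $\mathbf Y=\mathbf0$.

Consequently, the nonnegative measures dominated by some member of $\mathcal P_j$ have exactly the moment matrices $\mathbf Y_j$ that satisfy
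$$\mathbf0\preceq\mathbf Y_j\preceq\boldsymbol\Omega_j,\qquad\langle\mathbf W_j,\mathbf Y_j\rangle\le0,\qquad\langle\mathbf W_j,\boldsymbol\Omega_j-\mathbf Y_j\rangle\le0.\tag{9}$$

Now $\mathbb E_{\mathbb P}\psi^+$ is the maximum of $\int\psi\,\mathrm d\pi$ over measures $0\le\pi\le\mathbb P$. By (1), the same maximum restricted to total mass $\gamma$ equals $\gamma$ times the CVaR. If $\mathbb P=\sum_jp_j\mathbb P_j$, the measures in question are the sums $\sum_jp_j\pi_j$ with $0\le\pi_j\le\mathbb P_j$. Both suprema are therefore maxima of linear functions over the compact set (9), with one additional linear equation for the CVaR. In particular, they are attained.

For $\gamma=1$, the CVaR is $\psi(\bar{\boldsymbol\mu})$. Otherwise consider the feasible point $\mathbf Y_j=\gamma\boldsymbol\Omega_j$, taking $\gamma=1/2$ for the expectation. It satisfies the matrix inequalities strictly. It also satisfies the two scalar inequalities for mode $j$ strictly, unless $\langle\mathbf W_j,\boldsymbol\Omega_j\rangle=0$, in which case they merge into one linear equation. Within an explicit rational affine subspace, the feasible set thus contains a known ball and is contained in another, both with radii of polynomial encoding length. The ellipsoid method [10] gives the stated running time. □
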